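\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kurt}{kurt}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\title{The Time--Sample Trade-Off for Independent Component Analysis between Four and Eight Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent component analysis (ICA) in dimension $d$ is statistically possible with $\mathcal{O}(d)$ samples, but efficient algorithms appear to need about $d^2$. This picture has been established for sources with more than eight moments. In this paper, we determine the sample exponent for sources whose tails decay like $t^{-\alpha}$ with $4<\alpha\leq 8$. We show that such a source can be extracted in polynomial time from $d^{\alpha/4+\delta}$ samples, for any $\delta>0$, as a member of a polynomial-size list. The other $d-1$ coordinates may depend on one another and need not have any moments. More generally, time $\exp(d^{\kappa+o(1)})$ lowers the exponent to $\kappa+(1-\kappa)\alpha/4$. We prove a low-degree lower bound with the same exponent, for every $\kappa$ and for every symmetric source with such a tail hidden among Gaussian coordinates. We also show how to recover all the sources of an ICA model above this threshold, with error $\sqrt{d/n}$ up to logarithmic factors, where $n$ is the number of samples.
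\end{abstract}

\section{Introduction}

Independent component analysis (ICA) is a basic model for separating mixed signals~\cite{Comon}. One observes $n$ independent copies of a vector $X\in\R^d$ obtained by applying an unknown invertible matrix to independent sources, and the aim is to undo the mixing. In many applications, the sources have a finite variance but only polynomially decaying tails. For example,
\begin{itemize}
\item In finance, asset returns are observed to have a finite tail index larger than two~\cite{Cont}.
\item In econometrics, structural vector autoregressions can be identified from independent non-Gaussian shocks, which are often modeled with Student distributions~\cite{LMS}.
\end{itemize}

How many samples does an efficient algorithm need when $d$ is large? Auddy and Yuan~\cite{AY} studied this question for sources with more than eight moments, and found the answer to be about $d^2$. Their results leave it open for sources that have a kurtosis but no eighth moment. Such tails make moments harder to estimate. They also produce rare samples in which one source is unusually large, and we will see that these samples determine the complexity of the problem.

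\subsection{Sources with Power-Law Tails}

We first consider one source at a time.

\begin{assumption}\label{ass1}
The vector $X=A\binom{S}{Z}\in\R^d$ has a density, the matrix $A$ is invertible, and $S\in\R$ is independent of $Z\in\R^{d-1}$. Moreover $\E S=0$, $\E S^2=1$ and, for some tail index $a\in(4,\alpha]$,
\begin{equation}\label{tail}
C_0^{-1}\,t^{-a}\;\leq\;\Pr(|S|>t)\;\leq\;C_0\,t^{-a}\qquad\text{for all } t\geq1 .
\end{equation}
\end{assumption}

The coordinates of $Z$ may be dependent, may have no moments, and may have much heavier tails than $S$. In particular, $X$ may contain many sources satisfying the assumption, so we ask for a list.

\begin{quote}
(Source Extraction) \emph{Given independent copies of $X$, find a list of vectors one of which is $\epsilon$-accurate. Here $y$ is $\epsilon$-accurate if $y^TX=\mu(S+b^TZ)$ with $\mu\neq0$ and $\Pr(|b^T(Z-Z')|>\epsilon)\leq\epsilon$, where $Z'$ is an independent copy of $Z$.}
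\end{quote}

When $A$ is orthogonal and $Z$ is standard Gaussian, this is non-Gaussian component analysis, also known as the planted vector problem.

\subsection{The Quadratic Barrier}

The closest earlier result can be summarized as follows.

\begin{theorem}[\cite{AY}]
Consider ICA with an orthogonal mixing matrix and standardized sources whose excess kurtosis is bounded away from zero and whose moments of some order larger than $8$ are bounded. The minimax error for the columns of the mixing matrix is of order $\sqrt{d/n}$ when $n\geq Cd$. It is attained in polynomial time when $n$ is at least of order $d^2$. Estimators that are polynomials of degree $\mathcal{O}(\log d)$ are inconsistent when $n\leq c\,d^2/\log^{10}d$.
\end{theorem}

For the planted vector problem, Mao and Wein~\cite{MW} sharpened the analysis of the spectral method of Hopkins et al.~\cite{HSSS}. For a source satisfying~\eqref{tail} with nonzero excess kurtosis, their condition again asks for $d^2$ samples up to logarithmic factors. It is subquadratic only if the empirical kurtosis diverges, as it does for increasingly sparse vectors. For light-tailed sources whose first $k-1$ moments are those of a Gaussian, the known barrier is $d^{k/2}$; see~\cite{DuH} and the references therein.

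Anderson, Goyal, Nandi and Rademacher~\cite{AGNR} gave a polynomial-time ICA algorithm that needs only a moment of order larger than one. Its sample size is an unspecified polynomial in $d$ and in the conditioning of the mixing matrix. Bi et al.~\cite{Bi} recently obtained linear sample complexity in a different model, in which data from several environments are available.

\subsection{Contribution and Outline of the Paper}

For $\kappa\in[0,1)$, let
\[
\eta=\kappa+(1-\kappa)\frac{\alpha}{4}.
\]
In Section~\ref{secalg}, we describe an algorithm made of least-squares regressions on the tails of the data, and prove the following.
\begin{quote}
[Th.~\ref{mainth}] Under Assumption~\ref{ass1}, source extraction with $\epsilon=d^{-\Omega(1)}$ can be solved from $d^{\eta+\delta}$ samples, for any fixed $\delta>0$. The running time is polynomial if $\kappa=0$, and $\exp(d^{\kappa+o(1)})$ otherwise.
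\end{quote}
Hence the quadratic barrier can be broken in polynomial time for every $\alpha\in(4,8)$, although the kurtosis is finite. In Section~\ref{secica}, we apply this result to ICA and recover exactly one vector per non-Gaussian source, with error $\mathcal{O}(\sqrt{d/n}\,\log^2n)$. In Section~\ref{seclb}, we prove a matching lower bound in the low-degree model.
\begin{quote}
[Th.~\ref{lbth}] Let $S$ be any symmetric source with tail index $\alpha\in(4,8]$, hidden among Gaussian coordinates. After excluding an event of vanishing probability, polynomials of degree $d^{\kappa+\Omega(\delta)}$ cannot distinguish $d^{\eta-\delta}$ samples from pure noise.
\end{quote}
For a Student source with five degrees of freedom, for instance, the polynomial-time exponent is $5/4$ rather than $2$.

\begin{remark}[Related techniques]
Using data points as initial directions is a familiar way of finding sparse vectors in a subspace~\cite{SWW,DeH}. Trading time for signal strength by guessing part of a hidden set goes back at least to the planted clique problem~\cite{AKS}; see also~\cite{DKWB}. Symmetrization combined with linear equivariance was used for heavy-tailed ICA in~\cite{AGNR}. Our lower bound combines the Hermite expansion of~\cite{MW} with the conditional low-degree method of~\cite{FP}.
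\end{remark}

\subsection{Notation}

The parameters $\alpha$, $C_0$, $\kappa$ and $\delta\in(0,1]$ are fixed, and $d\to\infty$. The positive constants $c$ and $C$ and all $o(1)$ terms depend only on these parameters (and on $\alpha_0$ in Section~\ref{secica}). We write $u\lesssim v$ if $u\leq(\log d)^Cv$ for large $d$, and \emph{w.h.p.}\ means with probability $1-o(1)$. Norms are Euclidean, and $\one_\Lambda$ is the indicator vector of a set $\Lambda$. Running times count real arithmetic operations.

We use three standard facts.
\begin{itemize}
\item[(F1)] (Matrix Chernoff bound \cite[Th.~5.1.1]{Tropp}.) Let $Y_j$ be independent positive semidefinite matrices of size at most $d$ with $\|Y_j\|\leq1$. Then $\E\|\sum_jY_j\|\leq2\|\sum_j\E Y_j\|+\log d$.
\item[(F2)] (VC bound \cite[Sec.~8.3]{Ver}, with the bounded differences inequality.) Take $m$ independent copies of a random vector $V$ of dimension at most $d$. With probability at least $1-e^{-u}$, the frequency of every event of the form $\{|b^TV|>r\}$ is within $C\sqrt{(d+u)/m}$ of its probability.
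\item[(F3)] (Median of means \cite{BCL}.) Suppose $\E|Y|^{1+u}\leq V^{1+u}$ with $u\in(0,1]$, and split $m$ independent copies of $Y$ into $B\leq m$ blocks. With probability at least $1-2e^{-cB}$, the median of the block means is within $CV(B/m)^{u/(1+u)}$ of $\E Y$.
\end{itemize}

\section{Regression on the Tails}\label{secalg}

Our algorithm only uses the values of least-squares fits and the products $x^TM^{-1}x'$, where $M=\sum_jx_jx_j^T$ is computed from a batch of samples. These do not change under an invertible linear map of the data, so we take $A=I$ in the analysis. We write a point as $x=(\sigma,z)$, and a linear functional as $f(x)=\mu\sigma+b^Tz$.

We also replace each pair of samples $X,X'$ with $(X-X')/\sqrt2$. The new $S$ and $Z$ are independent and each is symmetric. The new $S$ has unit variance, and its tail $p(t)=\Pr(S>t)$ satisfies, for $t\geq1$,
\begin{equation}\label{ptail}
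c\,t^{-a}\leq p(t)\leq C\,t^{-a},\qquad \E\big[S\,\one\{S>t\}\big]\leq C\,t\,p(t).
\end{equation}
For the lower bound, require one of the two original values to exceed $\sqrt2t+2$ in absolute value and the other to lie in $[-2,2]$. The upper bound is a union bound, and the last inequality follows by integration. In this section, $S$ and $Z$ denote the symmetrized variables.

\subsection{Motivation: Where the Exponent Comes From}

The following calculation is only heuristic. Suppose the data are white, and that we know which of $m$ samples have $S>t$. There are $N\approx mt^{-\alpha}$ of them. Their average, divided by $t$, estimates the direction of the source with error $\sqrt{d/N}/t$. On fresh data, this estimate lets us recognize the samples in which $S$ exceeds
\[
t'\approx\frac{\sqrt{d/N}}{t}=t\,\sqrt{\frac{d}{t^4N}}.
\]
If $t^4N\gg d$, then $t'\ll t$ and we can repeat with more samples. Since $\alpha>4$, the product $t^4N$ grows as $t$ decreases, so the first step is the hardest. If we start by guessing the $q$ largest samples, the condition becomes $m\gg q\,(d/q)^{\alpha/4}$.

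The difficulty is that the samples we look for are very rare. A bound on the typical size of the error $b^TZ$ does not prevent it from exceeding $t$ far more often than $S$ does. Even a variance bound would only give probability $t^{-2}$, against $t^{-\alpha}$. We will therefore compute several independent functionals whose errors are exactly symmetric at every point, and let them vote.

Accordingly, we set
\[
q=\lceil d^\kappa\rceil,\qquad \gamma=\frac{\delta}{2\alpha},\qquad
m=\Big\lceil q\,(d/q)^{\alpha/4}d^{\alpha\gamma}\Big\rceil,\qquad
t_0=\Big\lceil\Big(\frac{m}{q\log d}\Big)^{1/a}\Big\rceil .
\]
The algorithm does not know $a$, and will try every integer $t_0\leq m$. For the value above, $mp(t_0)$ is within constant factors of $q\log d$. Since $4<a\leq\alpha$,
\begin{equation}\label{key}
\sqrt{d/m}\leq d^{-2\gamma},\qquad q\,t_0^4\gtrsim d^{1+4\gamma},\qquad
t^4\,mp(t)\gtrsim d^{1+4\gamma}\quad\text{for }1\leq t\leq t_0 .
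\end{equation}
The third bound follows from the second because $t^4p(t)\geq c\,t_0^4p(t_0)$.

\subsection{Analysis of One Regression}

A \emph{batch} consists of $m$ independent samples $x_j=(s_j,z_j)$. Let $s=(s_j)\in\R^m$, let $\bZ$ be the matrix with rows $z_j^T$, and let $P$ be the orthogonal projection onto the column space of $\bZ$. The matrix $[s,\bZ]$ has full column rank almost surely.

\begin{lemma}\label{lemproj}
Fix $t\in[1,t_0]$, and let $T=\{j: s_j>t\}$ and $N=mp(t)$. W.h.p.,
\begin{itemize}
\item[(i)] $\|s\|^2=(1+o(1))m$ and $\|Ps\|^2\lesssim d$;
\item[(ii)] $\sum_{j\in T}|(Ps)_j|\lesssim Nt\,d^{-2\gamma}$;
\item[(iii)] $\|P\one_\Lambda\|^2\lesssim N(N+d)/m$ simultaneously for all $\Lambda\subseteq T$.
\end{itemize}
\end{lemma}
\begin{proof}
We condition on $\bZ$, which is independent of $s$. Write $P=UU^T$, where $U$ has orthonormal columns and rows $u_j^T$. Let $h_j=\|u_j\|^2=P_{jj}$, so that $\sum_jh_j=d-1$. By Markov's inequality, a nonnegative variable is w.h.p.\ at most $\log d$ times its mean.

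The first part of (i) is the law of large numbers, which holds uniformly since $\E|S|^3\leq C$. The second part follows from $\E\|Ps\|^2=d-1$.

For (ii), write $(Ps)_j=h_js_j+\sum_{i\neq j}P_{ji}s_i$. The sum is independent of $s_j$, is centered, and has variance at most $h_j$. By \eqref{ptail} and \eqref{key},
\[
\E\sum_{j\in T}|(Ps)_j|\leq\sum_{j=1}^m\Big(Ch_j\,t\,p(t)+p(t)\sqrt{h_j}\Big)
\leq p(t)\big(Cdt+\sqrt{md}\big)\leq CNt\,d^{-2\gamma}.
\]

For (iii), let $\omega_j=h_j+d/m$. By the Cauchy--Schwarz inequality, every $\Lambda\subseteq T$ satisfies
\[
\|P\one_\Lambda\|^2=\max_{\|v\|=1}\Big(\sum_{j\in\Lambda}u_j^Tv\Big)^2
\leq\Big(\sum_{j\in T}\omega_j\Big)\Big\|\sum_{j\in T}\frac{u_ju_j^T}{\omega_j}\Big\|.
\]
Each index belongs to $T$ independently with probability $N/m$, so the first factor has mean at most $2Nd/m$. The matrices $u_ju_j^T/\omega_j$ have norm at most one, and their sum over all $j$ has norm at most $m/d$. By (F1), the second factor has mean at most $2N/d+\log d$. Markov's inequality for each factor gives (iii).
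\end{proof}

Given a batch, a threshold $t$ and a nonempty set $\Lambda$ of indices, define $f_{t,\Lambda}$ as the linear functional that minimizes
\begin{equation}\label{ls}
\sum_{j=1}^m\Big(f(x_j)-\frac{m}{t\,|\Lambda|}\one\{j\in\Lambda\}\Big)^2 .
\end{equation}
We set $f_{t,\emptyset}=0$. A functional $f(x)=\mu\sigma+b^Tz$ is called \emph{$(t,K)$-good} if
\[
\tfrac12\leq\mu\leq K\qquad\text{and}\qquad\Pr\big(|b^TZ|>t\,d^{-3\gamma/2}\big)\leq d^{-\gamma/2},
\]
where the probability is over a fresh $Z$.

\begin{lemma}\label{lemreg}
Fix $t\in[d^\gamma,t_0]$ and $1\leq K\lesssim1$. W.h.p., the functional $f_{t,\Lambda}$ is $(t,K\log d)$-good for every $\Lambda\subseteq\{j:s_j>t\}$ with $|\Lambda|\geq mp(Kt)/2$.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{lemproj}. The normal equations for \eqref{ls} give
\[
\mu=\frac{m}{t|\Lambda|}\cdot\frac{\one_\Lambda^T(I-P)s}{\|(I-P)s\|^2},
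\qquad \bZ b=\frac{m}{t|\Lambda|}P\one_\Lambda-\mu Ps .
\]
By \eqref{ptail}, $|\Lambda|\gtrsim N$. Hence (ii) gives $|\one_\Lambda^TPs|=o(t|\Lambda|)$, while (i) gives $\|(I-P)s\|^2=(1+o(1))m$. Therefore $\mu=(1+o(1))\bar s/t$, where $\bar s>t$ is the average of $s$ over $\Lambda$. By \eqref{ptail} and Markov's inequality, w.h.p.\ all admissible $\Lambda$ satisfy
\[
\bar s\leq Kt+\frac{2}{mp(Kt)}\sum_{j:s_j>Kt}s_j\leq CKt\sqrt{\log d}.
\]
This proves $1/2\leq\mu\leq K\log d$. Next, by (i), (iii) and \eqref{key},
\[
\frac{\|\bZ b\|}{\sqrt m}\lesssim\frac{\sqrt{N(N+d)}}{tN}+\sqrt{\frac dm}
\leq\frac1t+t\sqrt{\frac{d}{t^4N}}+d^{-2\gamma}\lesssim t\,d^{-2\gamma},
\]
where the last step uses $t\geq d^\gamma$. The fraction of indices with $|b^Tz_j|>td^{-3\gamma/2}$ is thus $\lesssim d^{-\gamma}$. By (F2) with $u=d$, w.h.p.\ the corresponding probability exceeds this fraction by at most $Cd^{-2\gamma}$, for all $b$ at once.
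\end{proof}

Since Lemma~\ref{lemreg} holds for all sets $\Lambda$ simultaneously, $\Lambda$ may depend on $\bZ$ in any way. It only has to be large enough and to contain no sample with $s_j\leq t$.

\subsection{Lowering the Threshold by Voting}

Consider a complete tree of height $H=\lceil\alpha/\gamma\rceil$ in which every inner node has $L=\lceil30\log m\rceil$ children. It has $\lesssim1$ nodes, and each node receives its own batch. The leaves are at level $0$. Let
\[
t_\ell=\max\big(t_0d^{-\gamma\ell},d^\gamma\big)\quad(\ell\geq1),\qquad K_\ell=(4\log d)^{\ell+1}\quad(\ell\geq0).
\]
A \emph{labeling} chooses one set $\Lambda$ for each leaf. Algorithm~\ref{alg} runs through a family of labelings, which we specify in Section~\ref{secinit}.

\begin{algorithm}[ht!]
\caption{Source Extraction by Regression on the Tails\label{alg}}
\begin{algorithmic}[1]
\REQUIRE One batch per node of the tree, and a family $\mathcal{F}$ of labelings.
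\ENSURE A list of linear functionals.
\FOR{each integer $t_0\leq m$ and each labeling in $\mathcal{F}$}
\STATE At each leaf, compute $f_{t_0,\Lambda}$ for the set $\Lambda$ given by the labeling.
\FOR{$\ell=1,\dots,H$ and each node at level $\ell$}
\STATE Let $\Lambda$ be the set of indices $j$ in the batch of the node such that $f(x_j)>K_{\ell-1}t_\ell$ for at least $3L/4$ of the functionals $f$ of its children.
\STATE Assign $f_{t_\ell,\Lambda}$ to the node.
\ENDFOR
\STATE Add the functional of the root to the list, unless it is zero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\tau=d^{\gamma/2}$. The interval $[t_0,2t_0]$ contains $\lfloor\tau/2\rfloor$ disjoint intervals of the form $(t,(1+1/\tau)t]$. We can therefore fix a deterministic $t_*\in[t_0,2t_0]$ with
\begin{equation}\label{gap}
\Pr\big(t_*<S\leq(1+1/\tau)t_*\big)\leq3p(t_0)/\tau .
\end{equation}
The \emph{ideal labeling} takes $\Lambda=\{j:s_j>t_*\}$ at every leaf. The \emph{ideal run} uses this labeling and the correct value of $t_0$.

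\begin{lemma}\label{lemtree}
In the ideal run, for each $\ell\leq H$, the functional of a given node at level $\ell$ is $(t_\ell,K_\ell)$-good w.h.p.
\end{lemma}
\begin{proof}
We first show that the coefficients $(\mu,b)$ of any node have the same law as $(\mu,-b)$. Replace $z$ with $-z$ in all samples of the subtree of the node, which preserves their joint law. At a leaf, $\Lambda$ is unchanged, so $(\mu,b)$ becomes $(\mu,-b)$. At an inner node, by induction, the new functionals of the children take the old values at the new samples. Hence $\Lambda$ is again unchanged, and $(\mu,b)$ becomes $(\mu,-b)$. In particular,
\begin{equation}\label{sym}
\Pr(b^Tz>0)\leq\tfrac12\qquad\text{for every fixed }z\in\R^{d-1}.
\end{equation}

We now use induction on $\ell$, which takes a bounded number of values. At a leaf, $|\Lambda|\geq mp(2t_0)/2$ w.h.p., since $mp(2t_0)\to\infty$. Lemma~\ref{lemreg} then applies with $K=2$.

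Let $\ell\geq1$, $t=t_\ell$ and $K=4K_{\ell-1}$. The functionals of the children are independent of one another and of the batch of the node. We say that a child \emph{votes for} $x$ if $f(x)>K_{\ell-1}t$.

Fix $x=(\sigma,z)$ with $\sigma\leq t$. A good child has $\mu\sigma\leq K_{\ell-1}t$, so it can vote for $x$ only if $b^Tz>0$. By \eqref{sym}, each child votes for $x$ with probability at most $1/2+o(1)\leq0.55$. By Hoeffding's inequality, $x$ receives $3L/4$ votes with probability at most $e^{-0.08L}\leq m^{-2}$. Hence $\Lambda\subseteq\{j:s_j>t\}$ w.h.p.

Now draw $x$ conditionally on $S>Kt$, which does not change the law of $Z$. A good child votes for $x$ whenever $|b^Tz|\leq t$, because then $f(x)>2K_{\ell-1}t-t$. Since $t\geq t_{\ell-1}d^{-\gamma}$, each child fails to vote for $x$ with probability at most $o(1)+d^{-\gamma/2}$. By Markov's inequality, $x$ is left out of $\Lambda$ with probability $o(1)$.

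By \eqref{key} and $\kappa<1$, we have $Kt\leq t_0$ for large $d$, so that $mp(Kt)\to\infty$. Thus, w.h.p., the batch contains $(1+o(1))mp(Kt)$ samples with $s_j>Kt$, and only $o(mp(Kt))$ of them are left out. Lemma~\ref{lemreg} applies, and $K\log d=K_\ell$.
\end{proof}

\subsection{Initialization}\label{secinit}

For $\kappa>0$, we let $\mathcal{F}$ contain all labelings with $|\Lambda|\leq q\log^2d$ at every leaf. Then $|\mathcal{F}|\leq\exp(d^{\kappa+o(1)})$. The sizes of the ideal sets are binomial with mean $\mathcal{O}(q\log d)$, so the Chernoff bound shows that $\mathcal{F}$ contains the ideal labeling w.h.p.

For $\kappa=0$, this family would have quasi-polynomial size. We show that it is enough to guess a bounded number of samples and thresholds. Take $J=\lceil3\log m/\log(\tau^2)\rceil=\mathcal{O}(1)$ additional batches. In each of them, guess an index $j$ and a number $\theta\in\{1/m^2,2/m^2,\dots,1\}$. A point $x$ \emph{passes the test} of that batch if
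\begin{equation}\label{test}
x^TM^{-1}x_j-\tau\sqrt{\frac{x^TM^{-1}x}{m}}>\theta,\qquad\text{where } M=\sum_{i=1}^mx_ix_i^T .
\end{equation}
We label the leaf samples that pass all $J$ tests. Running through the guesses gives a family $\mathcal{F}$ of at most $m^{3J}$ labelings.

\begin{lemma}\label{leminit}
If $\kappa=0$, this family contains the ideal labeling w.h.p.
\end{lemma}
\begin{proof}
Consider one additional batch, and take the index $j$ that maximizes $s_j$. For $x=(\sigma,z)$, let $w=\bZ(\bZ^T\bZ)^{-1}z\in\R^m$. Block inversion of $M$ gives
\begin{equation}\label{block}
x^TM^{-1}x_j=\mu\sigma+w_j-\mu\,w^Ts,\qquad
x^TM^{-1}x=\|w\|^2+\frac{(\sigma-w^Ts)^2}{\|(I-P)s\|^2},
\end{equation}
where $\mu=(s_j-(Ps)_j)/\|(I-P)s\|^2$.

Since $mp(t_0)$ is of order $\log d$, we have $s_j>t_0$ w.h.p., and Lemma~\ref{lemproj}(ii) gives $|(Ps)_j|=o(t_0)$. Also $\mu\leq1/\|(I-P)s\|$. Hence w.h.p., in all $J$ batches,
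\begin{equation}\label{event}
\|(I-P)s\|^2\geq\frac m2\qquad\text{and}\qquad\frac{t_0}{2m}\leq\mu\leq\sqrt{\frac2m}.
\end{equation}
As $t_0\leq m^{1/4}+1$, we then have $1/m\leq\mu t_*=o(1)$. So the grid contains a value
\[
\theta\in\big[\mu t_*,\,(1+\tfrac{1}{2\tau})\mu t_*\big],
\]
and we take this guess.

Say that the batch is \emph{misleading} for $z$ if $|w_j|+\sqrt{2/m}\,|w^Ts|>\tau\|w\|/\sqrt m$. Given $\bZ$, the index $j$ is uniform, so $\E w_j^2=\|w\|^2/m$. Moreover $\E(w^Ts)^2=\|w\|^2$. For every fixed $z$, the batches are thus misleading independently, each with probability at most $6/\tau^2$. If a batch satisfies \eqref{event} and is not misleading, then by \eqref{block} the left-hand side of \eqref{test} lies between
\begin{equation}\label{sandwich}
\mu\sigma-2\tau\sqrt{x^TM^{-1}x/m}\qquad\text{and}\qquad\mu\sigma .
\end{equation}

Under \eqref{event}, a sample with $\sigma\leq t_*$ can therefore pass all tests only if all batches are misleading for it. This has probability at most $(6/\tau^2)^J\leq Cm^{-3}$. There are $\lesssim m$ leaf samples, so w.h.p.\ none of them is wrongly labeled.

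It remains to treat the leaf samples with $\sigma>t_*$, whose expected number is $\lesssim1$. By \eqref{gap}, w.h.p.\ they all have $\sigma>(1+1/\tau)t_*$. The part $z$ of such a sample is an independent copy of $Z$. Its leverage score in the matrix obtained by appending it to $\bZ$ equals $\|w\|^2/(1+\|w\|^2)$. By exchangeability of the $m+1$ rows (the argument of~\cite{CLM}), this score has mean $(d-1)/(m+1)$. Since $\tau^2d\leq m$, we get $\Pr(\|w\|^2>\tau^2d/m)\leq2/\tau^2$.

Hence, w.h.p., for all these samples and all $J$ batches, the batch is not misleading and $\|w\|^2\leq\tau^2d/m$. Then \eqref{block} and \eqref{event} give $x^TM^{-1}x\leq2\|w\|^2+4\sigma^2/m$, and
\[
2\tau\sqrt{\frac{x^TM^{-1}x}{m}}\leq\frac{4\tau(\tau\sqrt d+\sigma)}{m},
\qquad\text{while}\qquad
\mu\sigma-\theta\geq\frac{\mu\sigma}{4\tau}\geq\frac{t_0\sigma}{8\tau m}.
\]
By \eqref{key}, $t_0\gtrsim d^{1/4+\gamma}$. Thus $\tau^2=o(t_0)$ and $\tau^3\sqrt d=d^{1/2+3\gamma/2}=o(t_0\sigma)$. The first quantity is therefore smaller than the second, and by \eqref{sandwich} these samples pass all tests.
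\end{proof}

\subsection{Sample Complexity of Source Extraction}

We can now state our main result.

\begin{theorem}\label{mainth}
Let $X$ satisfy Assumption~\ref{ass1}, and fix $\kappa\in[0,1)$ and $\delta\in(0,1]$. For large $d$, Algorithm~\ref{alg} uses at most $d^{\kappa+(1-\kappa)\alpha/4+\delta}$ samples, and w.h.p.\ its list contains an $\epsilon$-accurate vector with $\epsilon=3d^{-\delta/(4\alpha)}$. Its running time and list size are $d^{\mathcal{O}(1)}$ if $\kappa=0$, and $\exp(d^{\kappa+o(1)})$ otherwise.
\end{theorem}
\begin{proof}
The algorithm uses $\lesssim m\leq Cd^{\eta+\delta/2}$ samples, and its running time is $|\mathcal{F}|\,d^{\mathcal{O}(1)}$. By Section~\ref{secinit}, w.h.p.\ the ideal run is one of its runs. Since $t_H=d^\gamma$, Lemma~\ref{lemtree} shows that w.h.p.\ the root of the ideal run has $\mu\geq1/2$ and $\Pr(|b^TZ|>d^{-\gamma/2})\leq d^{-\gamma/2}$. Dividing by $\mu$ and undoing the symmetrization costs a factor of at most $2\sqrt2<3$.
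\end{proof}

\begin{remark}[No condition on the cumulants]
Theorem~\ref{mainth} holds for every $\alpha>4$, and also when all finite moments of $S$ agree with those of a Gaussian. Neither its sample size nor its error depends on $A$ or on the law of $Z$.
\end{remark}

\section{Recovering All the Sources}\label{secica}

For ICA, the list can be reduced to one vector per source.

\begin{assumption}\label{ass2}
We have $X=A(S_1,\dots,S_d)^T$, where $A$ is invertible and the $S_k$ are independent, with densities, zero means and unit variances. There is an unknown set $\mathcal{I}$ such that $S_k$ is Gaussian for $k\notin\mathcal{I}$. For $k\in\mathcal{I}$, the source $S_k$ satisfies \eqref{tail} with an index $a_k\in[\alpha_0,\alpha]$, where $\alpha_0>4$ is fixed, and $|\E S_k^4-3|\geq1/C_0$.
\end{assumption}

The usual ICA model is the case $\mathcal{I}=\{1,\dots,d\}$. We symmetrize as before, which halves the excess kurtoses, and denote by $\mathbf{S}$ the vector of symmetrized sources. We identify a functional $y^TX$ with its coefficient vector $v=A^Ty$. For $r=\min(5,2+\alpha_0/2)$, which lies in $(4,\alpha_0)$, the Marcinkiewicz--Zygmund and Paley--Zygmund inequalities give, for all $v\neq0$,
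\begin{equation}\label{mom}
\E|v^T\mathbf{S}|^r\leq C\|v\|^r,\qquad\Pr\big(|v^T\mathbf{S}|>\|v\|/2\big)\geq c .
\end{equation}

Once a vector is close to a source, a local iteration of FastICA type~\cite{Hyv} reaches the parametric rate. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lemloc}
Under Assumption~\ref{ass2}, there is a constant $\epsilon_0>0$ with the following property. Suppose we are given at most $d$ functionals, each within distance $\epsilon_0$ of $\pm e_k$ for some $k\in\mathcal{I}$, and $n\geq d^{1+\delta/2}$ fresh samples. Then w.h.p.\ all these distances can be reduced to $C\sqrt{d/n}\,\log^2n$ in polynomial time.
\end{lemma}

\begin{theorem}\label{icath}
Let $X$ satisfy Assumption~\ref{ass2}, and let $n\geq d^{\kappa+(1-\kappa)\alpha/4+\delta}$. From $n$ samples one can compute a set of vectors which, w.h.p., can be indexed as $(y_k)_{k\in\mathcal{I}}$ so that
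\[
\max_{k\in\mathcal{I}}\;\min_{\pm}\|A^Ty_k\pm e_k\|\leq C\sqrt{d/n}\,\log^2n .
\]
The running time is $n^{\mathcal{O}(1)}$ if $\kappa=0$, and $\exp(d^{\kappa+o(1)})\,n^{\mathcal{O}(1)}$ otherwise.
\end{theorem}
\begin{proof}
We split the samples into three equal parts. On the first, we run Algorithm~\ref{alg} independently $\lceil3\log d\rceil$ times with $\delta/2$ in place of $\delta$, and merge the lists. Theorem~\ref{mainth} applies to each $k\in\mathcal{I}$, with the other sources as $Z$. By a union bound and \eqref{mom}, w.h.p.\ the list contains, for every $k\in\mathcal{I}$, a vector whose direction is within $o(1)$ of $\pm e_k$.

On the second part, we use (F3) with $d$ blocks to estimate the second and fourth moments of each functional in the list, and the covariance of each pair. Since the list has size $e^{o(d)}$, by \eqref{mom} we obtain w.h.p.\ all norms up to a factor $1+o(1)$, and all correlations and excess kurtoses up to an additive $o(1)$. We regard the vectors of the list as unit vectors from now on. Their excess kurtosis is $\kurt(v)=\sum_{k\in\mathcal{I}}\lambda_kv_k^4$, where $\Delta\leq|\lambda_k|\leq\Delta'$ for known positive constants $\Delta$ and $\Delta'$.

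Let $\rho=\frac13\sqrt{\Delta/\Delta'}$. Call a vector \emph{eligible} if its estimated correlation with every vector selected so far is at most $\rho$ in absolute value. We repeatedly select the eligible vector with the largest estimate of $|\kurt|$. We stop when there is none, or when this estimate is below $3\Delta/4$.

Suppose that the selected vectors are within $o(1)$ of distinct $\pm e_k$, for $k\in\mathcal{I}'\subseteq\mathcal{I}$. An eligible $v$ has $|v_k|\leq2\rho$ for $k\in\mathcal{I}'$, so that $|\lambda_k|v_k^2\leq\Delta/2$. Since $\sum_kv_k^2=1$,
\[
|\kurt(v)|\leq\max\Big(\frac\Delta2,\ \max_{k\in\mathcal{I}\setminus\mathcal{I}'}|\lambda_k|v_k^2\Big).
\]
If $\mathcal{I}'=\mathcal{I}$, the procedure stops. Otherwise, let $\lambda=\max_{k\in\mathcal{I}\setminus\mathcal{I}'}|\lambda_k|\geq\Delta$. The list contains an eligible vector with $|\kurt|\geq\lambda-o(1)$. Hence a vector $v$ is selected, and it has $v_k^2\geq1-o(1)$ for some $k\in\mathcal{I}\setminus\mathcal{I}'$. This last error depends only on the accuracy of the list and of the estimates, so errors do not accumulate. We obtain exactly one vector per $k\in\mathcal{I}$, and we apply Lemma~\ref{lemloc} on the third part.
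\end{proof}

\section{A Matching Low-Degree Lower Bound}\label{seclb}

We consider the testing problem associated with source extraction when $Z$ is Gaussian. Under $\mathbb{Q}$, the points $x_1,\dots,x_n$ are independent standard Gaussian vectors. Under $\mathbb{P}$, a unit vector $v$ is drawn uniformly and
\[
x_j=s_jv+(I-vv^T)g_j,
\]
where the $s_j$ are independent copies of $S$ and the $g_j$ are independent standard Gaussian vectors. In the low-degree model, polynomials of degree $D$ stand for algorithms running in time $e^D$, up to logarithmic factors in the exponent~\cite{KWB}. Since $S$ has only finitely many moments, we first exclude a rare event.

\begin{theorem}\label{lbth}
Let $\alpha>4$. Suppose that $\Pr(|S|>t)\leq C_0t^{-\alpha}$ for $t\geq1$, and that $\E S^k$ equals the $k$th standard Gaussian moment for all positive integers $k<\alpha/2$. Let
\[
1\leq D\leq d^{1-\delta}\qquad\text{and}\qquad n\leq D\,(d/D)^{\alpha/4}\,d^{-\delta}.
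\]
Then there is an event $\mathcal{E}$ of probability $1-o(1)$, depending only on $s_1,\dots,s_n$, such that every polynomial $F$ of degree at most $D$ in $x_1,\dots,x_n$ satisfies
\[
\big|\E_{\mathbb{P}}[F\mid\mathcal{E}]-\E_{\mathbb{Q}}F\big|\leq o(1)\sqrt{\Var_{\mathbb{Q}}F}.
\]
\end{theorem}

For a standardized source, the condition on the moments is automatic if $\alpha\leq6$, and it follows from symmetry if $\alpha\leq8$.

\begin{proof}
Let $\mathcal{E}$ be the event that
\begin{equation}\label{cond}
\sum_{j=1}^ns_j^2\,\one\{|s_j|>t\}\leq n\,t^{2-\alpha}\log^2d\qquad\text{for all }t\in\{1,2,4,\dots\}\text{ with }t\leq d .
\end{equation}
By Markov's inequality, it fails with probability $\mathcal{O}(1/\log d)$. On $\mathcal{E}$, the vector $s$ is bounded, and \eqref{cond} holds for all real $t\in[1,d]$ up to a constant factor.

Let $h_k$ and $H_\beta$ be the orthonormal Hermite polynomials in one and in $d$ variables. Comparing coefficients in the identity
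\[
\E\big[e^{u^Tx_j-\|u\|^2/2}\mid v,s\big]=e^{s_ju^Tv-(u^Tv)^2/2}
\]
gives $\E[H_\beta(x_j)\mid v,s]=\sqrt{|\beta|!/\beta!}\;v^\beta h_{|\beta|}(s_j)$. Let $v'$ be an independent copy of $v$. By Parseval's identity and the multinomial theorem, as in~\cite{MW}, the supremum of $(\E_{\mathbb{P}}[F\mid\mathcal{E}]-\E_{\mathbb{Q}}F)^2/\Var_{\mathbb{Q}}F$ equals
\begin{equation}\label{adv}
\sum_{k=1}^D\E\big[(v^Tv')^k\big]\,W_k,\qquad
W_k=\sum_{k_1+\dots+k_n=k}\Big(\E\Big[\prod_jh_{k_j}(s_j)\,\Big|\,\mathcal{E}\Big]\Big)^2 .
\end{equation}
The odd moments of $v^Tv'$ vanish, and the even ones are at most $(k/d)^{k/2}$.

To bound $W_k$, we use Mehler's formula
\[
\mathcal{M}_\theta(\sigma,\sigma')=\sum_{k\geq0}\theta^kh_k(\sigma)h_k(\sigma')
=\frac{1}{\sqrt{1-\theta^2}}\exp\Big(\frac{2\theta\sigma\sigma'-\theta^2(\sigma^2+\sigma'^2)}{2(1-\theta^2)}\Big),
\]
which converges absolutely and uniformly on bounded sets for $0\leq\theta<1$. With $(s',\mathcal{E}')$ an independent copy of $(s,\mathcal{E})$, it gives
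\begin{equation}\label{gen}
\sum_{k\geq0}\theta^kW_k=\E\Big[\prod_j\mathcal{M}_\theta(s_j,s_j')\,\Big|\,\mathcal{E},\mathcal{E}'\Big].
\end{equation}
Let $1/d\leq\theta\leq1/18$ and $t=\theta^{-1/2}$. Let $\widetilde{\mathcal{M}}$ be equal to $\mathcal{M}_\theta$ on $[-t,t]^2$ and to $1$ elsewhere. Outside this square, $\theta\max(\sigma^2,\sigma'^2)>1$, and hence $\mathcal{M}_\theta\leq\exp(3\theta\max(\sigma^2,\sigma'^2))$. By \eqref{cond} and $\theta t^{2-\alpha}=\theta^{\alpha/2}$, on $\mathcal{E}\cap\mathcal{E}'$ we have
\begin{equation}\label{split}
\prod_j\mathcal{M}_\theta(s_j,s_j')\leq\exp\big(Cn\theta^{\alpha/2}\log^2d\big)\prod_j\widetilde{\mathcal{M}}(s_j,s_j').
\end{equation}

Without conditioning, $\E\widetilde{\mathcal{M}}(S,S')=1+\sum_{k\geq1}\theta^k\xi_k^2$, where $\xi_k=\E[h_k(S)\one\{|S|\leq t\}]$. Let $k_0=\lceil\alpha/2\rceil<\alpha$. For $1\leq k<k_0$, we have $\E h_k(S)=0$, so $|\xi_k|\leq Ct^{k-\alpha}$ and $\theta^k\xi_k^2\leq C\theta^\alpha$. For $k\geq k_0$, we use $h_k(\sigma)=\E(\sigma+ig)^k/\sqrt{k!}$ with $g$ standard Gaussian, and $\E|g|^k\leq2^{k/2}\sqrt{k!}$. These give
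\[
|\xi_k|\leq\frac{2^k\,t^{k-k_0}\E|S|^{k_0}}{\sqrt{k!}}+3^k,
\qquad\text{hence}\qquad
\theta^k\xi_k^2\leq C\theta^{k_0}\frac{4^k}{k!}+2(9\theta)^k .
\]
Summing over $k$, we get $\E\widetilde{\mathcal{M}}(S,S')\leq1+C\theta^{\alpha/2}$.

Since $\widetilde{\mathcal{M}}\geq0$, removing the conditioning from the right-hand side of \eqref{split} costs a factor of at most $\Pr(\mathcal{E})^{-2}\leq2$. All $W_k$ are nonnegative, so \eqref{gen} yields
\[
\theta^kW_k\leq2\exp\big(Cn\theta^{\alpha/2}\log^2d\big).
\]
For $1\leq k\leq D$, take $\theta=\sqrt{k/d}\,\log d$, which is admissible for large $d$. Then
\[
n\theta^{\alpha/2}\lesssim d^{-\delta}D\,(k/D)^{\alpha/4}\leq d^{-\delta}k ,
\]
so that $\theta^kW_k\leq2e^k$. The sum in \eqref{adv} is therefore at most $2\sum_{k\geq1}(e/\log d)^k=o(1)$.
\end{proof}

For small $\delta$ and $n\leq d^{\eta-2\delta}$, the theorem applies with $D=d^{\kappa+\delta/\alpha}$. This matches the exponent of Theorem~\ref{mainth} for every $\kappa$. In particular, it covers polynomially large degrees below the polynomial-time threshold $d^{\alpha/4}$.

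\begin{remark}[Extraction implies testing]
Fix a source satisfying \eqref{tail}, and let $\epsilon_1>0$ be its Kolmogorov distance from the standard Gaussian. Given a list of $e^{o(d)}$ vectors $y$, use $d$ fresh samples to check whether the empirical law of some $y^TX/\|y\|$ is at distance more than $\epsilon_1/2$ from the Gaussian. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ this does not happen under $\mathbb{Q}$, and it does happen under $\mathbb{P}$ if the list contains an $o(1)$-accurate vector. The problems of Theorems~\ref{mainth} and~\ref{icath} are thus at least as hard as the testing problem.
\end{remark}

\begin{remark}[Scope of the lower bound]
Like the lower bounds of~\cite{AY,MW}, Theorem~\ref{lbth} concerns a restricted model of computation, and it does not rule out all algorithms. For example, lattice methods beat low-degree predictions for discrete sources~\cite{DK,ZSWB}. Moreover, our hard instance has Gaussian coordinates, which Assumptions~\ref{ass1} and~\ref{ass2} both allow. We do not prove a lower bound for the subclass in which all $d$ sources have power-law tails.
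\end{remark}

\section{Conclusion and Further Work}

In this paper, we have shown that a source with tail index $\alpha>4$ can be extracted from $d^{\kappa+(1-\kappa)\alpha/4+\delta}$ samples in time $\exp(d^{\kappa+o(1)})$, and in polynomial time when $\kappa=0$. For every symmetric source with $4<\alpha\leq8$, this exponent is optimal in the low-degree model. The polynomial-time exponent therefore rises linearly from $1$ to $2$, and reaches the quadratic barrier exactly at eight moments.

The degree of our polynomial running time grows like $1/\delta$, because of the guesses in Section~\ref{secinit}, and the algorithm is not practical as stated. It would be useful to replace these guesses with a spectral step. It would also be interesting to understand the case of $d$ identically distributed sources below the threshold. A few of them then have exceptionally large samples, and finding one source might be easier than finding all.

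{\small
\begin{thebibliography}{99}
\bibitem{AKS} N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 1998.
\bibitem{AGNR} J. Anderson, N. Goyal, A. Nandi, L. Rademacher. Heavy-tailed independent component analysis. \emph{FOCS}, 2015.
\bibitem{AY} A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\bibitem{FP} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem{Bi} Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.
\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory}, 2013.
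\bibitem{CLM} M. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{Comon} P. Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 1994.
\bibitem{Cont} R. Cont. Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quantitative Finance}, 2001.
\bibitem{DeH} L. Demanet, P. Hand. Scaling law for recovering the sparsest element in a subspace. \emph{Information and Inference}, 2014.
\bibitem{DK} I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. \emph{COLT}, 2022.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.}, 2024.
\bibitem{DuH} R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
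\bibitem{HSSS} S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.
\bibitem{HS} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{Hyv} A. Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans. Neural Networks}, 1999.
\bibitem{KM} V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem{KWB} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{LMS} M. Lanne, M. Meitz, P. Saikkonen. Identification and estimation of non-Gaussian structural vector autoregressions. \emph{J. Econometrics}, 2017.
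\bibitem{MW} C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem{SWW} D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. \emph{COLT}, 2012.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZSWB} I. Zadik, M.J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\end{thebibliography}
}

\appendix
\section{Proof of Lemma~\ref{lemloc}}\label{app}

Fix $k\in\mathcal{I}$ and a functional $v$ near $\pm e_k$. Since $S_k$ is symmetric, we may assume $v_k>0$. Let $v_{-k}$ denote the other coordinates, and let $\err(v)=\|v_{-k}\|/v_k$. Fix a smooth nondecreasing function $\phi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let $g(u)=\phi(u/t)$ for a constant $t\geq2$ chosen below. One step of the iteration regresses $g(v^T\mathbf{S})$ on the data, using $m'$ fresh samples, where $m'$ is of order $n/\log^2n$. It then normalizes the result.

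\emph{The population step.} Suppose that $v_k\in[1/2,2]$ and $\err(v)\leq2\epsilon_0$. The population regression vector is $\beta=\E[\mathbf{S}\,g(v^T\mathbf{S})]$. For $i\neq k$, independence gives
\[
\beta_i=\E\Big[S_i\big(g(v^T\mathbf{S})-g(v^T\mathbf{S}-v_iS_i)\big)\Big]
=v_i\int_0^1\E\big[S_i^2\,g'(v^T\mathbf{S}-uv_iS_i)\big]\,du .
\]
The argument of $g'$ differs from $v_kS_k$ by at most $|\sum_{j\neq i,k}v_jS_j|+|v_iS_i|$. Since $g'$ and $g''$ are bounded and $\E|S_i|^3\leq C$, we obtain from \eqref{ptail}
\begin{align*}
|\beta_i|&\leq|v_i|\big(\E g'(v_kS_k)+C\epsilon_0\big)\leq|v_i|\big(Ct^{-a_k-1}+C\epsilon_0\big),\\
\beta_k&\geq\E\big[S_k\,g(v_kS_k)\big]-C\epsilon_0\geq c\,t^{1-a_k}-C\epsilon_0 ,
\end{align*}
with constants independent of $t$. We choose $t$ large, and then $\epsilon_0$ small. This gives $\err(\beta)\leq\err(v)/2$, with $\beta_k$ bounded below by a positive constant.

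\emph{The sampling error.} We have $\|\beta\|\leq1$ by Bessel's inequality. The residual $R=g(v^T\mathbf{S})-\beta^T\mathbf{S}$ satisfies $\E[R\,\mathbf{S}]=0$. By \eqref{mom} and the Cauchy--Schwarz inequality, $\E\|R\,\mathbf{S}\|^2\leq Cd$. The empirical regression vector $\hat\beta$ differs from $\beta$ by $\hat\Sigma^{-1}$ times the empirical mean of $R\,\mathbf{S}$, where $\hat\Sigma$ is the empirical second moment matrix of $\mathbf{S}$. By \eqref{mom} and (F2), $\hat\Sigma\succeq cI$ with probability at least $1-e^{-cm'}$; this is the small-ball argument of~\cite{KM}. By Markov's inequality, with probability $1-\mathcal{O}(1/\log^2n)$ we have $\hat\beta_k>0$ and
\[
\err(\hat\beta)\leq\tfrac12\err(v)+\zeta,\qquad\text{where }\zeta=C\sqrt{d/n}\,\log^2n=o(1).
\]
We divide $\hat\beta$ by its norm, estimated by (F3) from another $m'$ samples with $C\log n$ blocks. The relative error of this estimate is $\mathcal{O}(\zeta)$ with probability at least $1-n^{-3}$. The hypotheses of the population step are thus preserved. After $\lceil\log_2n\rceil$ steps, the functional is within $C\zeta$ of $e_k$ with probability $1-o(1)$.

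\emph{All functionals at once.} We perform an odd number, of order $\log d$, of independent runs, sharing the samples among the given functionals. With a large enough constant, Hoeffding's inequality and a union bound show that w.h.p.\ more than half of the runs succeed for each functional. We estimate the distances between the outputs of the runs within a factor of two by (F3), and keep the output whose median estimated distance to all outputs is smallest, as in~\cite{HS}. A successful output has median $\mathcal{O}(\zeta)$. The chosen output is therefore within $\mathcal{O}(\zeta)$ of more than half of the outputs, and hence of a successful one. \qed

\end{document}
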